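# Nearly optimal kernel quadrature for a moving target with almost no extra point exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equal-weight quadrature with $N$ nodes in a reproducing kernel Hilbert space when the target measure changes and the nodes are updated by exchanging points. Independent samples follow a target with the least number of exchanges that can be guaranteed, but they have the Monte Carlo error. We prove that, for every bounded kernel and every domain, $1+\varepsilon$ times as many exchanges keep the worst-case error within a polylogarithmic factor of the minimax error for a fixed target. The same nodes integrate each single function with error $N^{-3/4}$, up to logarithms. We also prove that the single-function error $N^{-1}$, which is attainable for a fixed target, cannot be maintained with few exchanges. As a by-product, the number of sign changes per update in oblivious dynamic vector balancing drops from about the dimension to less than one.

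**Keywords** kernel quadrature, worst-case error, point exchange, moving target, dynamic discrepancy

## 1. Introduction

An expensive function often has to be integrated against a measure that keeps changing, such as a posterior distribution or the empirical measure of an edited data set. Every new node costs a new function value. A good rule should therefore be accurate at all times and keep most of its nodes.

Oshiro and Tanaka [1] proposed to fix the number of nodes and to improve an equal-weight rule by exchanging points. For a fixed target and any normalized kernel, they obtained the worst-case error $O(N^{-1/2})$. They named the optimality of the nodes, the avoidance of non-convex optimization and the treatment of arbitrary domains among the remaining problems.

Exchange is also the natural way to update a rule when the target moves. This leads to the following questions.

1. Can exchanges keep the nodes nearly optimal, for every kernel and domain?
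2. How many exchanges does this take?

Moving a mass $1/N$ of the target can force one exchange, whatever accuracy is required. In this paper, we show that $1+\varepsilon$ exchanges on average suffice for a nearly optimal worst-case error (Theorem 4). The method does not know the future targets. It uses sampling, linear algebra and submodular minimization. For single integrands, in contrast, a moving target costs a power of $N$ (Theorem 11).

## 2. Preliminaries

Let $K$ be a measurable reproducing kernel on $E$ with $K(x,x)\le1$, whose Hilbert space $\mathcal H$ is separable. We identify a measure $\mu$ with $\int K(\cdot,x)\,d\mu(x)\in\mathcal H$. We assume that $N\ge2$ and $\omega:=\sup_{x,y}\|\delta_x-\delta_y\|>0$. The letters $c,C$ denote positive absolute constants.

For a multiset $X$ of $N$ nodes, put
$$I_X=\frac1N\sum_{x\in X}\delta_x,\qquad g_\mu(X)=\|I_X-\mu\|^2 .$$
Thus $g_\mu(X)$ is the squared worst-case error. Let $\operatorname{ex}(X,X')$ be the least number of one-point exchanges that turn $X$ into $X'$. Let $\operatorname{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

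**Definition 1** A *tracking method* receives probability measures $\mu_0,\mu_1,\dots$ one at a time. After receiving $\mu_t$, it outputs a random multiset $X_t$ of $N$ nodes, which almost surely avoids any given $\mu_t$-null set. The sequence of targets is arbitrary but *oblivious*: it does not depend on the random choices of the method.

**Definition 2** The *static minimax error* is
$$g_N^*=\sup_\mu\ \min_{X\subset\operatorname{supp}\mu}g_\mu(X),$$
where $\mu$ ranges over the finitely supported probability measures on $E$. We also put
$$w_m=\inf_F\sup_{x\in E}\operatorname{dist}(\delta_x,F),\qquad D_N=\max_{1\le m\le N}m\,w_{m-1}^2,$$
where $F$ ranges over the affine subspaces of $\mathcal H$ of dimension at most $m$.

For a kernel of rank $d$, we have $D_N\le d$. Standard width estimates give $D_N=O(1)$ for the Gaussian kernel on a cube. They give $D_N=O(1+N^{2-2s/d})$ for a Sobolev kernel of order $s>d/2$ on $[0,1]^d$.

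The next theorem is a form of the determinant bound of [2]; see also [3]. It rests on the following fact, obtained by comparing the volumes of a ball and a fundamental cell.

**(V)** If a lattice in $\mathbb R^m$ has covolume at least $v^m$, then some point has Euclidean distance at least $v\sqrt{m/(2\pi e)}$ from it, and some point has $\ell_1$ distance at least $vm/(2e)$ from it.

**Theorem 3** We have $g_N^*\ge D_N/(2\pi eN^2)$.

**Proof** Let $m\le N$ and $0<v<w_{m-1}$. Choose $y_0,\dots,y_m$ successively so that each $\delta_{y_i}$, $i\ge1$, is farther than $v$ from the affine hull of its predecessors. The vectors $b_i=\delta_{y_i}-\delta_{y_0}$ generate a lattice of covolume at least $v^m$. Write the Euclidean point in (V) as $\sum_i\vartheta_ib_i$, where we may take $\vartheta\in[0,1]^m$. Set
$$N\mu=\sum_{i=1}^m\vartheta_i\delta_{y_i}+\Big(N-\sum_{i=1}^m\vartheta_i\Big)\delta_{y_0}.\tag{1}$$
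If $X\subset\operatorname{supp}\mu$ has multiplicities $\nu_i$, then $N(I_X-\mu)=\sum_{i\ge1}(\nu_i-\vartheta_i)b_i$. Hence $N^2g_\mu(X)\ge mv^2/(2\pi e)$. (QED)

## 3. Existing methods

### 3.1 Methods for a fixed target

The point-exchanging method of [1] reaches $g_\mu=O(1/N)$ after $O(N\log N)$ exchanges. Kernel thinning [4,5] has a smaller error when the kernel is close to one of low rank. The Gram–Schmidt walk [6] yields random rules with error $O(\|f\|/N)$ for each $f\in\mathcal H$. Its balancing guarantee was recently also obtained from an Ising model [7].

### 3.2 Coupled Monte Carlo

Let $y\sim\mu_{t-1}$. Keep $y$ with probability $\frac{d(\mu_{t-1}\wedge\mu_t)}{d\mu_{t-1}}(y)$, and otherwise replace it by a draw from the normalization of $(\mu_t-\mu_{t-1})_+$. The result has law $\mu_t$, and a replacement has probability $\operatorname{TV}(\mu_{t-1},\mu_t)$. We call this process a *coupled sample*. A rule made of $N$ independent coupled samples satisfies $\mathbb E g_{\mu_t}\le w_0^2/N$.

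### 3.3 Dynamic coresets and dynamic discrepancy

Henzinger and Kale [8] maintain weighted coresets by rerunning a static algorithm along the paths of a tree. Gupta et al. [9] maintain signs for a changing set of vectors in $[-1,1]^d$. Up to logarithms, they obtain discrepancy $\sqrt d$ with $d$ sign changes per update, even for adaptive updates. They obtain polylogarithmically many changes for the special case of graphs.

### 3.4 Problems in the existing methods

1. The bounds in Section 3.1 do not control how many nodes change with the target.
2. Coupled Monte Carlo gains nothing in rate from the structure of the kernel.
3. In the general dynamic methods, one update may change the whole coreset, or about as many signs as the dimension.

## 4. Proposed methods

### 4.1 Method 1: Point exchange for a moving target

**Theorem 4** For every $K$, $E$, $N$ and $\varepsilon\in(0,1]$, there is a tracking method such that, for all target sequences, all $t$ and all $f\in\mathcal H$,
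$$\mathbb E\sum_{s=1}^t\operatorname{ex}(X_{s-1},X_s)\le(1+\varepsilon)N\sum_{s=1}^t\operatorname{TV}(\mu_{s-1},\mu_s),\tag{2}$$
$$\mathbb E\,g_{\mu_t}(X_t)\le C\varepsilon^{-2}(\log N)^{13}\frac{D_N}{N^2},\tag{3}$$
$$\mathbb E\,\langle I_{X_t}-\mu_t,f\rangle^2\le C\varepsilon^{-1}(\log N)^{9}\frac{\|f\|^2}{N^{3/2}}.\tag{4}$$
In particular, $\mathbb E\,g_{\mu_t}(X_t)\le C\varepsilon^{-2}(\log N)^{13}g_N^*$.

The factor $1+\varepsilon$ cannot be replaced by a number below 1. Indeed, if the target moves linearly between two measures with disjoint finite supports, then the sum of the distances is 1 and all $N$ nodes must be exchanged.

We reduce Theorem 4 to a finite problem. A set $\Omega_t$ of at most $M$ *items* changes by one insertion or one deletion at each step. The initial set and the updates are fixed in advance, and the updates are revealed one at a time. Let $1/M\le p\le1/2$ and $D\ge1$. Each item $x$ carries the following data.

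- A vector $\psi(x)$ in the unit ball of a Hilbert space. For each integer $1\le m\le pM$, all these vectors lie within distance $\sqrt{D/m}$ of some linear subspace of dimension at most $m$.
- A *base bit* $\beta(x)\sim\operatorname{Bernoulli}(p)$. The bits of items that are present at the same time are independent.

Put $\Lambda=\lceil\log_2M\rceil+1$.

**Theorem 5** For $\varepsilon\in(0,1]$, Method 2 below maintains bits $\chi^{(t)}(x)$, $x\in\Omega_t$, with the following properties. Let
$$Z_t=\{x\in\Omega_t:\chi^{(t)}(x)\ne\beta(x)\},\qquad e_t=\sum_{x\in\Omega_t}(\chi^{(t)}(x)-p)\psi(x).$$
Then, for all $t$, all items $x$ and all unit vectors $u$,
$$\Pr(x\in Z_t)\le\varepsilon p,\qquad \mathbb E\sum_{s=1}^t|Z_s\triangle Z_{s-1}|\le\varepsilon pt,\tag{5}$$
$$\mathbb E\|e_t\|^2\le C\varepsilon^{-2}\Lambda^{13}D,\qquad \mathbb E\langle u,e_t\rangle^2\le C\varepsilon^{-1}\Lambda^{9}\sqrt{pM}.\tag{6}$$

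**Description of Method 1.** If $N<\varepsilon^{-2}$, use coupled Monte Carlo. Otherwise put $M=N^2$ and $p=1/N$, and proceed as follows.

1. Keep $M$ independent coupled samples in $M$ slots. Independently of them, give the slots permanent independent base bits and a uniformly random order.
2. Fix $x_0\in E$. Regard a point $x$ in a slot as an item with that slot's bit and the vector
$$\psi(x)=2^{-1/2}\big(1,(\delta_x-\delta_{x_0})/\omega\big)\in\mathbb R\oplus\mathcal H .$$
3. Pass each replacement of a sample to Method 2 as a deletion followed by an insertion. Let $\mathcal X$ be the set of slots with $\chi=1$.
4. Rank the slots of $\mathcal X$ before the others, breaking ties by the random order. Output the points in the set $\mathcal Y$ of the first $N$ slots.

**Proof of Theorem 4** If $N<\varepsilon^{-2}$, the claims follow from Section 3.2 and $w_0^2\le\min(1,D_N)$. Assume $N\ge\varepsilon^{-2}$.

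An affine subspace of dimension $m-1$ lifts to a linear subspace of dimension $m$, and $\omega\le2w_0$. Hence the assumption on $\psi$ holds with $D=4D_N/\omega^2\ge1$. We condition on the trajectories of all samples and apply Theorem 5.

Changing the membership of one slot in $\mathcal X$ changes $\mathcal Y$ by at most one swap. A replacement in slot $j$ therefore costs at most $1[j\in\mathcal Y]$ exchanges, plus the number of changes of $Z$ in the two updates. By (5),
$$\mathbb E\big||\mathcal X|-N\big|\le\sqrt N+\varepsilon N\le2\varepsilon N.$$
The random order is independent of $\mathcal X$, so
$$\Pr(j\in\mathcal Y)\le(1+\varepsilon)p+\frac{2\varepsilon N}{M-N}\le(1+5\varepsilon)p.$$
By (5) again, the expected total cost is at most $(1+7\varepsilon)p$ times the number of replacements. That number has mean $M\sum_s\operatorname{TV}(\mu_{s-1},\mu_s)$. Running the method with $\varepsilon/7$ gives (2).

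Let $\hat\mu_t$ be the empirical measure of the $M$ samples. Then $\mathbb E\|\hat\mu_t-\mu_t\|^2\le w_0^2/N^2$. Write the current error vector of Theorem 5 as $(e',e'')\in\mathbb R\oplus\mathcal H$. Since $|\mathcal X\triangle\mathcal Y|=\sqrt2|e'|$, we have
$$\big\|N(I_{X_t}-\hat\mu_t)-\sqrt2\,\omega e''\big\|\le\sqrt2\,\omega|e'|.$$
Now (6) gives (3) and (4). The last claim follows from Theorem 3. (QED)

### 4.2 Method 2: Correcting a random subset of a changing set

The idea is as follows. Losing $b$ selected items leaves a random error. If no item has large leverage in a given $m$-dimensional subspace, then about $\sqrt{bm}$ changes cancel the error there. This is much less than $b$ when $b\gg m$. We therefore split the items into pieces of small leverage, and correct dimension $2^a$ on a time scale proportional to $2^a$.

The buckets below are the logarithmic method of [10]. The determinant potential is in the spirit of outlier removal [11], and the pruning is an analogue of expander pruning [12]. Biasing random bits linearly in the current error is also the principle of the self-balancing walk [13].

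We fix
$$L=24\Lambda^2,\quad\kappa=64\Lambda,\quad\alpha=\frac{\varepsilon}{80\Lambda},\quad B=\frac{11\kappa^2L}{\alpha^2}\le C\varepsilon^{-2}\Lambda^6 .$$

**Step A: cutting a piece out of a set $S$ of $n$ items.** Let $h$ be the largest integer $h\ge0$ with $B2^h\le pn$, and let $h=-1$ if there is none. Then $h+2\le\Lambda$.

For $0\le a\le h$, let $W_a$ be spanned by the first $2^a$ eigenvectors of $n^{-1}\sum_{x\in S}\psi(x)\otimes\psi(x)$, in decreasing order of eigenvalue and omitting those with eigenvalue zero. Let $P_a$ be the orthogonal projection onto $W_a$. Let $S'$ consist of the items for which
$$\sum_{a=0}^h2^a\|(I-P_a)\psi(x)\|^2$$
is at most four times its average over $S$.

For regularization, introduce a set $O$ of auxiliary indices whose vectors $\psi(o)$ are $M^{-1}$ times an orthonormal basis of $W_h$. These indices are not items, and $O=\emptyset$ if $h=-1$. For $A\subset S'$, define an invertible operator on $W_a$ and a potential by
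$$G_a(A)=\sum_{x\in A\cup O}P_a\psi(x)\otimes P_a\psi(x),\qquad\Phi(A)=\sum_{a=0}^h2^{-a}\log\det\big(M^2G_a(A)\big).$$
The new *piece* is a minimizer $A^*\subset S'$ of $\Phi(A)-L|A|/(2n)$. It keeps $n,h,W_a,O$ and $\Phi$ throughout its life. To *split* a set, we cut pieces out of the remainder until nothing is left.

**Step B: updates.** There are buckets $0,\dots,\Lambda-1$, each split into pieces. Initially all items are in the last bucket.

At the $j$-th insertion, let $i\le\Lambda-1$ be maximal with $2^i\mid j$. Move the new item and all items of buckets $0,\dots,i$ into bucket $i$, and split that bucket anew.

At a deletion, remove the item from its piece $A$. Then, as long as some $x\in A$ has $\Phi(A)-\Phi(A\setminus\{x\})>L/n$, remove such an $x$. Finally, reinsert these *pruned* items one by one. They count as insertions.

Steps A and B are deterministic and never look at the bits.

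**Step C: the bits of a piece.** We work in $\mathbb R^{A^*\cup O}$ with the Euclidean norm $\|\cdot\|_2$. The symbol $\|\cdot\|_\infty$ denotes the maximum over $A^*$ only. For $A\subset A^*$, let $\Pi_a(A)$ be the orthogonal projection onto
$$\{1_{A\cup O}\langle w,\psi(\cdot)\rangle:w\in W_a\}.$$
Its entries are $\langle P_a\psi(x),G_a(A)^{-1}P_a\psi(y)\rangle$ for $x,y\in A\cup O$, and zero otherwise. Put $\tau_a=L2^a/n$.

The piece has levels $h+1,h,\dots,0$. The top level is fixed:
$$A^{h+1}=A^*,\quad\chi_{h+1}=\beta1_{A^*},\quad\theta_{h+1}=1_{A^*},\quad T_{h+1}=0,\quad r_{h+1}=\eta_{h+1}=(\beta-p)1_{A^*}.$$

Let $A$ be the current set of the piece, after pruning. A level $a\le h$ is computed when the piece is created, and again whenever $\lfloor p|A^*\setminus A|/(B2^a)\rfloor$ increases. In that case all lower levels are also due. We compute them in decreasing order, with fresh randomness, as follows.

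1. Set $A^a=A$ and $\Pi_a=\Pi_a(A)$. Let $k_x$ be the column $x$ of $\Pi_a$, and put
$$v_a(x)=p\sum_y\theta_{a+1}(y)k_x(y)^2+p\|T_{a+1}k_x\|_2^2,\qquad\sigma_a(x)=\sqrt{\tau_a^2+v_a(x)}.$$
2. Set $\theta_a=(\kappa/p)\sigma_a1_{A}$ and $T_a=R_a-\Pi_a-\Theta_a$. Here $R_a$ and $\Theta_a$ are multiplication by $1_{A\cup O}$ and by $\theta_a$.
3. Set $z_a=-\Pi_ar_{a+1}$. Let $\bar z_a(x)$ be its truncation to $[-p\theta_a(x),p\theta_a(x)]$.
4. Independently for each $x\in A$, with probability $\theta_a(x)$ draw
$$\chi_a(x)\sim\operatorname{Bernoulli}\big(p+\bar z_a(x)/\theta_a(x)\big).$$
Otherwise put $\chi_a(x)=\chi_{a+1}(x)$. Put $\chi_a=0$ outside $A$.
5. Set $\eta_a=\chi_a-\mathbb E[\chi_a\mid\text{higher levels}]$ and $r_a=T_ar_{a+1}+\eta_a$.

The piece outputs $\chi_0$ on its current set $A$. The vector $r_a$ is an idealized residual that ignores truncation.

All operations use only Gram matrices. The function $\Phi$ is submodular, so Step A takes polynomially many evaluations of $\Phi$ and arithmetic operations [14].

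For the analysis, fix a time and consider the current version of each level. The objects $A^a,\Pi_a,\theta_a,T_a$ are deterministic. The schedule and the choice of $h$ give
$$A\subset A^0\subset\dots\subset A^{h+1},\qquad p|A^a\setminus A|<B2^a\quad(0\le a\le h+1).\tag{7}$$
Put $\Psi r=\sum_xr(x)\psi(x)$ and $Q_a=P_a-P_{a-1}$, where $P_{-1}=0$ and $P_{h+1}=I$.

The proof of Theorem 5 uses four lemmas.

**Lemma 6**

(i) We have $|A^*|\ge n/2$. Hence there are at most $\Lambda^2$ pieces.

(ii) A piece never has more pruned items than deleted items.

(iii) At creation and after each completed pruning, $\Pi_a(A)_{xx}\le\tau_a$ for $x\in A^*$ and $0\le a\le h$.

(iv) For $0\le a\le h+1$ and $x\in A^*$,
$$\|Q_a\psi(x)\|^2\le8\Lambda D2^{-a},\qquad\|Q_a\Psi\|_{\rm op}^2\le Cn\min(2^{-a},D4^{-a}).$$

**Proof** (i) Markov's inequality gives $|S'|\ge3n/4$. Moreover, $0\le\Phi\le\Lambda\log(1+M^3)\le3\Lambda^2$. Comparing the minimizer with $S'$ gives $|S'\setminus A^*|\le6\Lambda^2n/L=n/4$.

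(ii) Suppose that $i$ items have been deleted and $j$ have been pruned. The monotonicity of $\Phi$ and the minimality of $A^*$ give
$$\frac{jL}{n}\le\Phi(A^*)-\Phi(A)\le\frac{(i+j)L}{2n}.$$

(iii) At these times, $\Phi(A)-\Phi(A\setminus\{x\})\le L/n$ for all $x\in A$. The left side equals $-\sum_a2^{-a}\log(1-\Pi_a(A)_{xx})$. For $x\in A^*\setminus A$, the entry is zero.

(iv) Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues in Step A. Leading eigenspaces minimize the mean squared distance, so for $0\le a\le h$,
$$\frac1n\sum_{x\in S}\|(I-P_a)\psi(x)\|^2=\sum_{j>2^a}\lambda_j\le D2^{-a}.$$
The definition of $S'$ gives the first bound for $a\ge1$, and the case $a=0$ is trivial. Next,
$$\|Q_a\Psi\|_{\rm op}^2\le n\lambda_{\lfloor2^{a-1}\rfloor+1}+M^{-2}.$$
Here $M^{-2}\le4^{-a}$ and $\lambda_j\le1/j$. For $a\ge2$, the tail bound at level $a-2$ gives $\lambda_{2^{a-1}+1}\le16D4^{-a}$. For $a\le1$, the same bound follows from $D\ge1$. (QED)

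**Lemma 7** Put $m_a=p\sum_x\theta_a(x)$. For $0\le a\le h$,
$$\|\theta_a\|_\infty\le\alpha2^{(a-h)/2},\qquad\|T_a\|_{\rm op}\le1,\qquad\sum_xv_a(x)\le\frac{10BL4^a}{n},\qquad m_a\le\alpha B2^a .$$
In particular, Step C is well defined and $\sum_{a=0}^{h+1}\|\theta_a\|_\infty\le2$.

**Proof** We use downward induction. From level $a+1$ we need only $\theta_{a+1}\le1$, $\|T_{a+1}\|_{\rm op}\le1$ and $m_{a+1}\le B2^{a+1}$. These hold at the top level.

By the choice of $h$,
$$\tau_a\le(Lp/B)2^{a-h}.\tag{8}$$
For $x\in A^a$, Lemma 6 (iii) gives $\|k_x\|_2^2\le\tau_a$, so $\sigma_a(x)^2\le3p\tau_a$. Together with (8), this gives the bound on $\theta_a$. The symmetric operator $T_a$ is the difference of the orthogonal projection $R_a-\Pi_a$ and an operator between $0$ and $I$. It is therefore a contraction.

For $a<h$, write $G=G_a(A^a)$ and $G'=G_a(A^{a+1})$. Since $\Pi_{a+1}\succeq\Pi_a(A^{a+1})$,
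$$
\begin{aligned}
\|(R_{a+1}-\Pi_{a+1})\Pi_a\|_{\rm HS}^2
&\le\operatorname{tr}\Pi_a-\operatorname{tr}\big(\Pi_a(A^{a+1})\Pi_a\big)\\
&=\operatorname{tr}\big(G'^{-1}(G'-G)\big)\le\tau_a|A^{a+1}\setminus A^a|.
\end{aligned}
$$
The last step is Lemma 6 (iii) for the set $A^{a+1}$. We also have
$$p\|\Theta_{a+1}\Pi_a\|_{\rm HS}^2\le p\sum_{x,y}\theta_{a+1}(y)k_x(y)^2\le\tau_am_{a+1}.$$
By (7), it follows that
$$\sum_xv_a(x)\le\tau_a\big(3m_{a+1}+2p|A^{a+1}\setminus A^a|\big)\le10B2^a\tau_a .$$
This also holds for $a=h$, because $T_{h+1}=0$. Finally, the Cauchy–Schwarz inequality gives
$$m_a\le\kappa\sqrt{n\,(n\tau_a^2+10B2^a\tau_a)}\le\kappa\sqrt{11BL}\,2^a=\alpha B2^a.$$
(QED)

**Lemma 8**

(i) For $a\le h$ and $x\in A^a$, we have $\Pr(\chi_a(x)\ne\chi_{a+1}(x))\le4p\theta_a(x)$.

(ii) For deterministic vectors $f_b$, put
$$Y=\sum_b\langle\eta_b,f_b\rangle,\qquad V=p\sum_{b,x}\theta_b(x)f_b(x)^2.$$
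Then $\mathbb EY^2\le4V$. If all $\|f_b\|_\infty\le1/4$, then $\mathbb Ee^Y\le e^{16V}$.

(iii) For deterministic $f$, we have $\mathbb E\langle r_a,f\rangle^2\le8p\|f\|_2^2$. Moreover, $\mathbb E\|z_a\|_2^2\le80BL4^a/n$ for $a\le h$.

(iv) For each level $a$, we have $\mathbb E\big(\sum_{x\in A}|\chi_a(x)-p-r_a(x)|\big)^2\le1$.

**Proof** (i) Realize each redraw by comparing a uniform variable with its success probability, which is at most $2p$. Define $\zeta_b$ like $\chi_b$, with the same random numbers and $\zeta_{h+1}=\chi_{h+1}$, but with success probability $2p$ in every redraw. Put $\zeta_{h+2}=0$. Then $\chi_b\le\zeta_b$ and $\mathbb E\zeta_b(x)\le2p$. The families $(\zeta_b(x))_b$ are independent for different $x$.

Given the random numbers of the higher levels, the probability that level $b\le h$ changes the bit of $x\in A^b$ is at most
$$c_b(x):=\theta_b(x)(\zeta_{b+1}(x)+2p).$$
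Since $\mathbb Ec_b(x)\le4p\theta_b(x)$, (i) follows.

(ii) Under the same conditioning, the variables $\eta_b(x)$ are independent, centered and bounded by 1, with variances at most $c_b(x)$. This includes $b=h+1$. Orthogonality of martingale differences gives $\mathbb EY^2\le4V$.

Put $U_x=\sum_bc_b(x)f_b(x)^2$ and $U=\sum_xU_x$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{2Y-4U}\le1$. The variables $4U_x$ are independent and lie in $[0,1]$, by Lemma 7. Hence $\mathbb Ee^{4U}\le e^{8\mathbb EU}\le e^{32V}$. The Cauchy–Schwarz inequality gives $\mathbb Ee^Y\le e^{16V}$.

(iii) Unfolding the recursion gives
$$\langle r_a,f\rangle=\sum_{b\ge a}\langle\eta_b,f_b\rangle,\qquad f_a=f,\quad f_{b+1}=T_bf_b.\tag{9}$$
Since $\|f_b\|_2\le\|f\|_2$, we have $V\le2p\|f\|_2^2$. For the expansion of $z_a(x)=-\langle r_{a+1},k_x\rangle$, we have $V\le2v_a(x)$. Now apply (ii), and sum over $x$ using Lemma 7.

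(iv) Let $x\in A^a$, and consider the same expansion of $z_a(x)$. By Lemma 6 (iii),
$$\|k_x\|_\infty\le\tau_a,\qquad\|T_bf\|_\infty\le\|f\|_\infty+\sqrt{\tau_b}\,\|f\|_2\quad(b\le h).$$
In particular, $\|T_{a+1}k_x\|_\infty\le3\tau_a$. By (8), $\sum_{b\le h}\sqrt{\tau_b}\le\sqrt p$. Thus every vector in the expansion satisfies
$$\|f_b\|_\infty\le3\tau_a+\sqrt p\,\|T_{a+1}k_x\|_2\le4\sigma,\qquad\sigma:=\sigma_a(x).$$
Applying (ii) to $\pm f_b/(16\sigma)$ gives $\mathbb Ee^{|z_a(x)|/(16\sigma)}\le3$. The truncation level is $64\Lambda\sigma\le p$, and $y_+^2\le e^y$ for all real $y$. Therefore
$$\mathbb E(z_a(x)-\bar z_a(x))^2\le3(16\sigma)^2e^{-4\Lambda}\le M^{-4}.$$

On $A$, we have
$$\chi_a-p=(1-\theta_a)(\chi_{a+1}-p)+\bar z_a+\eta_a.$$
The vector $r_a$ satisfies the same recursion with $z_a$ in place of $\bar z_a$. Hence the sum in (iv) is at most $\sum_{b\le h}\sum_{x\in A}|z_b(x)-\bar z_b(x)|$. Its $L^2$ norm is at most $\Lambda/M\le1$. (QED)

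**Lemma 9** The error $e=\sum_{x\in A}(\chi_0(x)-p)\psi(x)$ of a piece satisfies, for every unit vector $u$,
$$\mathbb E\|e\|^2\le C\Lambda BLD,\qquad\mathbb E\langle u,e\rangle^2\le C\Lambda\sqrt{BLpM}.$$

**Proof** Put $J=(A^0\setminus A)\cup O$. By Lemma 8 (iii) and (7),
$$\mathbb E\|\Psi(1_Jr_0)\|^2\le8p\sum_{x\in J}\|\psi(x)\|^2\le8\min(B,pM)+8.$$
By this bound and Lemma 8 (iv), it suffices to prove the claims for $\Psi r_0$.

The definition of $\Pi_a$ gives $P_a\Psi(R_a-\Pi_a)=0$ for $a\le h$. Hence $Q_a\Psi r_a=Q_a\Psi(\eta_a-\theta_ar_{a+1})$. With $r_{h+2}=0$, this also holds for $a=h+1$. Adding the differences $r_b-r_{b+1}$ for $b<a$, we obtain
$$Q_a\Psi r_0=Q_a\Psi\Big(\sum_{b\le a}(\eta_b-\theta_br_{b+1})-\sum_{b<a}1_{A^{b+1}\setminus A^b}\,r_{b+1}+\sum_{b<a}z_b\Big).$$

Let $\xi$ be one of $\eta_b$, $\theta_br_{b+1}$ and $1_{A^{b+1}\setminus A^b}\,r_{b+1}$. By Lemmas 7 and 8 and (7), there are deterministic weights $\gamma(x)\ge0$, of total at most $16B2^b$, such that
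$$\mathbb E\langle\xi,f\rangle^2\le\sum_{x\in A^*}\gamma(x)f(x)^2\quad\text{for all }f.$$
Let $\Gamma$ be a bounded linear map into a Hilbert space with $\Gamma=\Gamma Q_a$. We apply Minkowski's inequality, use the bound on $z_b$, and sum the geometric series in $b$. This gives
$$\mathbb E\|\Gamma\Psi r_0\|^2\le CB2^a\max_{x\in A^*}\|\Gamma\psi(x)\|^2+\frac{CBL4^a}{n}\|\Gamma\Psi\|_{\rm op}^2.\tag{10}$$

For $\Gamma=Q_a$, Lemma 6 (iv) bounds (10) by $CBLD$. Summing over $a$ proves the first claim.

For $\Gamma=\langle Q_au,\cdot\rangle$, the bound (10) is at most $CBL2^a\|Q_au\|^2$. Lemma 8 (iii) and Lemma 6 (iv) also bound the same expectation by $CpM2^{-a}\|Q_au\|^2$. It is therefore at most the geometric mean $C\sqrt{BLpM}\,\|Q_au\|^2$. Minkowski's inequality and $\sum_a\|Q_au\|\le\sqrt\Lambda$ prove the second claim. (QED)

**Proof of Theorem 5** Lemma 9 and Minkowski's inequality over at most $\Lambda^2$ pieces give (6).

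Lemma 8 (i) and Lemma 7 give
$$\Pr(x\in Z_t)\le4p\sum_{a\le h}\theta_a(x)\le16\alpha p.$$
This proves the first part of (5). It also shows that an item entering or leaving a piece changes $Z$ with probability at most $16\alpha p$.

By Lemma 6 (ii), the first $t$ updates cause at most $t$ insertions, including reinsertions. They cause at most $2t$ removals by deletion or pruning. Bucket $i$ is rebuilt at most $t/2^i$ times, each time with at most $2^i$ items. Thus items enter or leave pieces at most $2\Lambda t+2t\le3\Lambda t$ times. These events contribute at most $48\alpha\Lambda pt$ expected changes.

Suppose next that levels $a,\dots,0$ of a piece are recomputed, while level $a+1$ is kept. On the current set, the old and the new output each differ from $\chi_{a+1}$ in at most $4\sum_{b\le a}m_b\le8\alpha B2^a$ places in expectation. Over all pieces, this event occurs at most $2pt/(B2^a)$ times. Summing over $a$ gives at most $32\alpha\Lambda pt$ expected changes.

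The total is $80\alpha\Lambda pt=\varepsilon pt$. (QED)

The same method applies to the problem of [9].

**Corollary 10** Let a set of at most $M$ vectors in $[-1,1]^d$, where $M\ge2$, undergo oblivious insertions and deletions. For $\varepsilon\in(0,1]$, one can maintain signs $s_v\in\{\pm1\}$ so that the first $t$ updates cause at most $\varepsilon t$ sign changes in expectation and, at each time,
$$\mathbb E\Big\|\sum_vs_vv\Big\|_{\ell_\infty}\le C\varepsilon^{-1}(\log M)^5\log(2d)\sqrt d .$$

**Proof** Take $p=1/2$, $\psi(v)=v/\sqrt d$, $D=d$ and independent base bits. In each piece, output $2\chi_a-1$ with $a=\min(\lceil\log_2d\rceil,h+1)$. The proof of (5) is unchanged.

Fix a coordinate $i$. Put $F(x)=\sqrt d\,\psi(x)_i$ and $f=1_AF$. Then $\|f\|_\infty\le1$ and $p\sum_x\theta_a(x)f(x)^2\le2Bd$. If $a\le h$, then $W_a$ contains all vectors indexed by $A^*\cup O$, so $(R_a-\Pi_a)F=0$. Hence
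$$\|T_af\|_2\le\|1_{(A^a\setminus A)\cup O}F\|_2+\|\theta_af\|_2\le C\sqrt{Bd}.$$
In the expansion (9), we therefore have $\|f_b\|_\infty\le C\sqrt{Bd}$ and $V\le CBd$. Lemma 8 (ii) gives
$$\mathbb E\exp\big(c|\langle r_a,f\rangle|/\sqrt{Bd}\big)\le C.$$
The expected maximum of $|\langle r_a,f\rangle|$ over $i$ is thus at most $C\log(2d)\sqrt{Bd}$. Add the term in Lemma 8 (iv) and sum over the pieces. (QED)

## 5. A lower bound for single integrands

For a fixed target, each $f$ can be integrated with error $O(\|f\|/N)$. We show that this guarantee, unlike the minimax worst-case error, deteriorates by a power of $N$ when the target moves. The construction combines the trace bound for points and lines [15] with their reduction modulo primes, which was used in communication complexity in [16].

**Theorem 11** Let $N$ be sufficiently large and $1\le\rho\le N^{1/6}$. There is a finite subset $E$ of a Euclidean space with the following property for the kernel $K(x,y)=\exp(-\|x-y\|^2/2)$. Suppose that a tracking method satisfies
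$$\mathbb E\sum_{s=1}^t\operatorname{ex}(X_{s-1},X_s)\le\rho N\Big(1+\sum_{s=1}^t\operatorname{TV}(\mu_{s-1},\mu_s)\Big),\qquad\mathbb E|\langle I_{X_t}-\mu_t,f\rangle|\le\frac{\Delta\|f\|}{N}$$
for all target sequences, all $t$ and all $f\in\mathcal H$. Then
$$\rho\Delta^2\ge cN^{1/6}/\log N.$$

**Proof** *The target.* Put $k=\lfloor N^{1/3}\rfloor$, $n=k^3$ and $m=\lfloor n/8\rfloor$. Consider the $2n$ points of $\{1,\dots,k\}\times\{1,\dots,2k^2\}$. Consider also the $n$ lines $y=ax+b$ with integers $1\le a\le k$ and $1\le b\le k^2$. Let $H$ be the incidence matrix, with one row for each line.

Each line has $k$ points, each point is on at most $k$ lines, and two lines share at most one point. Hence
$$\operatorname{tr}HH^\top=nk,\qquad\|HH^\top\|_{\rm HS}^2\le2nk^2.$$
Every orthogonal projection $P$ of rank at most $m$ therefore has $\operatorname{tr}(PHH^\top)\le nk/2$. So some column of $H$ has squared distance at least $k/4$ from the range of $P$.

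Choosing columns successively, we find points $y_1,\dots,y_m$ whose columns have Gram determinant at least $(k/4)^m$. By the Cauchy–Binet formula, these columns have an $m\times m$ minor of modulus at least $2^{-n/2}(k/4)^{m/2}\ge(c\sqrt k)^m$. By (V), there is $\vartheta\in[0,1]^m$ such that
$$\frac1n\sum_\ell|s_\ell(\nu)|\ge c\sqrt k\quad\text{for all }\nu\in\mathbb Z^m,\qquad s_\ell(\nu):=\sum_{i:\,y_i\in\ell}(\nu_i-\vartheta_i).\tag{11}$$

Add a point $y_0$ that is on no line, and define $\mu$ by (1). Obtain $\mu^\ell$ from $\mu$ by moving all mass on $\ell$ to $y_0$. Then $\operatorname{TV}(\mu,\mu^\ell)\le k/N$.

*The embedding.* Let $\mathcal P$ be the set of primes in $[q,2q]$, where $q=C_0\rho\sqrt k\log k$ and $C_0$ is a large constant. Then $|\mathcal P|\ge cq/\log q$.

For $i\ge1$, represent $y_i$ by $|\mathcal P|^{-1/2}$ times the concatenation, over $r\in\mathcal P$, of the indicator vectors of its residue in $\mathbb Z_r^2$. Represent $y_0$ by a unit vector in one further coordinate. For large $k$, these are distinct unit vectors, and they form $E$.

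For a line $\ell$, let $f_\ell(y_i)$ be the fraction of primes $r\in\mathcal P$ for which $y_i$ lies on $\ell$ modulo $r$. Put $f_\ell(y_0)=0$. A line modulo $r$ has $r$ points, so $f_\ell$ is a linear functional whose coefficient vector has squared norm at most $2q$. On the unit sphere, $K(x,y)-e^{-1}\langle x,y\rangle$ is positive semidefinite. Hence $\|f_\ell\|^2\le2eq$.

We have $f_\ell=1$ on $\ell$. A nonzero integer of modulus at most $2k^2$ has at most four prime divisors in $\mathcal P$. Thus $0\le f_\ell\le4/|\mathcal P|$ off $\ell$.

*The sequence.* Present $\mu,\mu^{\ell_1},\mu,\mu^{\ell_2},\dots,\mu,\mu^{\ell_N}$, where the lines are independent and uniform. This sequence is oblivious.

In one round, let $X$ and $X'$ be the rules for $\mu$ and $\mu^\ell$, with multiplicities $\nu$ and $\nu'$. The rule $X'$ has no node on $\ell$, so
$$N\langle I_X-\mu,f_\ell\rangle-N\langle I_{X'}-\mu^\ell,f_\ell\rangle=s_\ell(\nu)+\sum_{i:\,y_i\notin\ell}(\nu_i-\nu_i')f_\ell(y_i).$$
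The last sum has modulus at most $8\operatorname{ex}(X,X')/|\mathcal P|$. The line $\ell$ is independent of $X$, so (11) gives $\mathbb E|s_\ell(\nu)|\ge c\sqrt k$. The expected number of exchanges in all $N$ rounds is at most $\rho N(1+2k)$. Averaging over the rounds yields
$$c\sqrt k\le2\Delta\sqrt{2eq}+\frac{C\rho k\log q}{q}.$$
For large $C_0$ and then large $N$, the last term is at most half of the left side. Hence $\Delta^2\ge ck/q$, which is the claim. (QED)

With a polylogarithmic $\rho$, the error that can be guaranteed for single integrands is thus at least $N^{-11/12}$, up to logarithms.

## 6. Conclusion

We showed that point exchange keeps an equal-weight rule nearly minimax optimal for a moving target, for every bounded kernel and every domain. It needs only $1+\varepsilon$ exchanges for each mass $1/N$ that moves. For single integrands and polylogarithmically many exchanges per such mass, the best exponent valid for all kernels lies between $3/4$ and $11/12$. Its exact value is not determined here.

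The results have limits. Optimality refers to the worst target and to rules with nodes in its support, and a particular regular target can admit a smaller error. The bounds hold in expectation, the number of exchanges is amortized, and the targets must be oblivious. The logarithmic factors are large, and we have not tested the methods numerically.
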